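# Short proofs of causal identification in case-control studies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penning de Vries and Groenwold gave conditions under which case-control data identify causal effects. This note gives a short, self-contained proof of their central result, on the per-protocol hazard ratio under risk-set sampling. A single one-step recursion for the weights handles both cases and controls. Their other ten theorems are also proved. For matched designs, including conditional logistic regression, it suffices to interchange the case with one control. Two printed statements need substantive correction, and both corrections are justified.

## 1 Introduction

What a case-control comparison identifies depends on how the controls were chosen (Miettinen, 1976; Greenland and Thomas, 1982). Penning de Vries and Groenwold (2021), hereafter PG, expressed this principle in counterfactual terms in eleven theorems.

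PG do not label any one theorem as the main result. I take it to be Theorem 6, the only one that identifies a marginal effect under time-varying confounding. It is the result most relevant to per-protocol trial emulation with case-control data (Dickerman et al., 2020). The other natural candidate is Theorem 11, on conditional logistic regression. Each has a proof of several pages.

This note proves all eleven theorems, using only conditional expectation, Bayes' rule and Jensen's inequality. Numbering and comments refer to the arXiv version of PG. The proof of Theorem 6, in Appendix B, needs only the definitions of Appendix A.

## 2 Preliminaries

### 2.1 Underlying cohort and causal contrasts

A cohort is followed over $K$ time windows. At the start of window $k$, covariates $L_k$ are recorded and a binary exposure $A_k$ is taken. The variable $Y_k$ indicates that the event occurred before this window. Intention-to-treat effects compare interventions on $A_0$ alone. Per-protocol effects compare exposure in every window with exposure in none.

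### 2.2 Case-control sampling

Controls are drawn from the whole cohort (case-base sampling), from those who finish follow-up event-free (survivor sampling), or from those at risk in each window (risk-set sampling).

The identifying expressions are ratios of expectations to which people outside the study contribute zero. The probability of inclusion cancels from such ratios, so they can be computed in the cohort.

## 3 Case-control studies without matching

Table 1 lists what the case-to-control exposure odds ratio identifies. Appendix B contains the statements and proofs.

**Table 1.** Results without matching.

| Theorem | Sampling | Effect | Estimand | Adjustment |
|---|---|---|---|---|
| 1 | Case-base | Intention-to-treat | Marginal risk ratio | Weighting |
| 2 | Case-base | Intention-to-treat | Conditional risk ratio | Stratification |
| 3 | Survivor | Intention-to-treat | Conditional odds ratio | Stratification |
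| 4 | Risk-set | Intention-to-treat | Marginal hazard ratio | Weighting |
| 5 | Risk-set | Intention-to-treat | Conditional hazard ratio | Stratification |
| 6 | Risk-set | Per-protocol | Marginal hazard ratio | Time-varying weighting |

### 3.1 Sampling for intention-to-treat effects

Within a level of $L_0$, the expected numbers of cases and of controls with a given exposure share a factor, the propensity score. Stratification cancels this factor and weighting removes it. That observation proves Theorems 1–5 together. The use of weights derived from controls is due to Robins (1999); see Liu et al. (2026) for a recent treatment.

### 3.2 Risk-set sampling for per-protocol effect

Fix a protocol, and let $Z_k$ indicate that a person would still be at risk in window $k$ under it. Let $V_k$ be the person's inverse probability weight, set to zero if they are no longer at risk or have deviated. The proof rests on the identity

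$$\mathbb E[V_k\mid Z_0,\dots,Z_K]=Z_k .$$

It implies that, in window $k$, the weighted cases amount to $\mathbb E Z_k$ times the counterfactual hazard. The weighted controls amount to $\mathbb E Z_k$ times the sampling probability. The common factor cancels without being evaluated.

Controls are censored from the time they deviate, as PG prescribe in their Table 1 and Section 3.4. The display in their Theorem 6 instead discards all contributions of anyone who ever deviates. Read literally, that display is false (see the first remark to Theorem 6).

## 4 Case-control studies with matching

An exactly matched design divides the cases into strata $\mathcal C$ and draws the controls for each stratum from a pool $\mathcal P$ (Table 2).

**Table 2.** Results with exact matching.

| Theorem | Case stratum $\mathcal C$ | Pool $\mathcal P$ | Estimand: ratio for $a=1$ versus $a=0$ of |
|---|---|---|---|
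| 7 | $L_0=l,\ Y_K=1$ | $L_0=l$ | $\Pr(Y_K(a)=1)$ |
| 8 | $L_0=l,\ Y_K=1$ | $L_0=l,\ Y_K=0$ | $\mathrm{Odds}(Y_K(a)=1\mid L_0)$ |
| 9 | $\mathcal P\cap\{Y_{k+1}=1\}$ | $L_0=l,\ Y_k=0$ | $\Pr(Y_{k+1}(a)=1\mid L_0,Y_k(a)=0)$ |
| 10 | $\mathcal P\cap\{Y_{k+1}=1\}$ | $\bar L_k=\bar l_k,\ Y_k=0,\ A_0=\dots=A_k$ | $\Pr(Y_{k+1}(\bar a)=1\mid \bar L_k,Y_k(\bar a)=0,A_0=\dots=A_k=a)$ |

In every stratum, interchanging the exposures of a discordant case-control pair changes its probability by the effect ratio. This is the classical reasoning behind the discordant-pair ratio (Mantel and Haenszel, 1959). Appendix C applies it to all four designs at once.

Appendix D combines the same interchange with Jensen's inequality to prove Theorem 11, whose printed objective has a sign error.

## 5 Discussion

The only earlier proof of Theorem 6 that I know is that of PG. It expands the case and control totals over covariate histories, reduces each by its own backward induction, and sums two geometric series. Quoting a general weighting theorem would shorten that argument, but would move the induction into the citation. The present proof contains its whole induction, which is one forward recursion. It needs no g-formula, no series and no discreteness of covariates.

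The underlying mechanism is not new. Removing inverse probability weights by conditioning on counterfactual outcomes is standard in the theory of Robins and colleagues (Robins et al., 2000; Hernán and Robins, 2020). Ryalen et al. (2026) develop a continuous-time counterpart through a likelihood-ratio process. The simplification here comes from building survival and adherence into the weight and conditioning once on the whole counterfactual path. One identity then serves every window and both sides of the odds ratio.

For Theorem 11, PG compute a Hessian, apply the Cauchy–Schwarz inequality, and evaluate the score by conditioning on the unordered matched set (as in Breslow and Day, 1980, Chapter 7). The shortest earlier argument that I know is that of Ma and Collins (2018), for an objective of the same form. They symmetrise over the position of the case, identify its posterior distribution, and rewrite the objective as a cross-entropy. A further lemma handles equality. The proof below needs no posterior distribution, and the equality case of its one inequality is exactly what PG's linear independence assumption excludes. Its pairwise cancellation also occurs at the end of PG's score calculation; here it is applied directly to the sampling distribution.

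## References

Breslow, N. E. and N. E. Day (1980): *Statistical Methods in Cancer Research, Volume I*, Lyon: IARC.

Dickerman, B. A., X. García-Albéniz, R. W. Logan, S. Denaxas, and M. A. Hernán (2020): "Emulating a target trial in case-control designs: an application to statins and colorectal cancer," *International Journal of Epidemiology*, 49, 1637–1646.

Greenland, S. and D. C. Thomas (1982): "On the need for the rare disease assumption in case-control studies," *American Journal of Epidemiology*, 116, 547–553.

Hernán, M. A. and J. M. Robins (2020): *Causal Inference: What If*, Boca Raton: Chapman & Hall/CRC.

Liu, Y., A. Koushik, P. Boileau, C. Jiang, M. Mésidor, C. Waddingham, D. Talbot, and M. E. Schnitzer (2026): "Causal inference via propensity scores for case-control studies," arXiv:2608.20080.

Ma, Z. and M. Collins (2018): "Noise contrastive estimation and negative sampling for conditional models: consistency and statistical efficiency," arXiv:1809.01812.

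Mantel, N. and W. Haenszel (1959): "Statistical aspects of the analysis of data from retrospective studies of disease," *Journal of the National Cancer Institute*, 22, 719–748.

Miettinen, O. (1976): "Estimability and estimation in case-referent studies," *American Journal of Epidemiology*, 103, 226–235.

Penning de Vries, B. B. L. and R. H. H. Groenwold (2021): "Identification of causal effects in case-control studies," arXiv:2105.02077. Journal version: *BMC Medical Research Methodology*, 22, 7 (2022).

Robins, J. M. (1999): Comment on "Choice as an alternative to control in observational studies," *Statistical Science*, 14, 281–293.

Robins, J. M., M. A. Hernán, and B. Brumback (2000): "Marginal structural models and causal inference in epidemiology," *Epidemiology*, 11, 550–560.

Ryalen, P. C., M. J. Stensrud, and K. Røysland (2026): "On causal inference with marked point process data," arXiv:2604.12977.

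---

# Supplementary material

## Appendix A: Notation and set-up

Windows are indexed by $k=0,\dots,K-1$, and sums over $k$ have this range. Bars denote histories, as in $\bar L_k=(L_0,\dots,L_k)$. For $a\in\{0,1\}$, $Y_k(a)$ is the outcome when $A_0$ is set to $a$, and $Y_k(\bar a)$ is the outcome when every exposure is set to $a$. Each outcome sequence, observed or counterfactual, is binary and nondecreasing and starts at $0$.

The following assumptions are those of PG. Consistency and positivity are in force throughout.

### Consistency

For intention-to-treat effects, $Y_k=Y_k(a)$ when $A_0=a$. For per-protocol effects, $Y_k=Y_k(\bar a)$ when $A_j=a$ for every $j<k$ with $Y_j=0$.

### Conditional exchangeability

The baseline and sequential conditions are, for all $a$ and $k$,

$$(Y_1(a),\dots,Y_K(a))\perp\!\!\!\perp A_0\mid L_0, \tag{BCE}$$

$$(Y_{k+1}(\bar a),\dots,Y_K(\bar a))\perp\!\!\!\perp A_k\mid \bar L_k,\ Y_k(\bar a)=0,\ A_0=\dots=A_{k-1}=a. \tag{SCE}$$

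For estimands involving only $Y_K(a)$, the proofs use consistency and BCE only for that outcome.

### Positivity

The exposure probabilities used below are almost surely positive. The conditional probabilities and ratios in the statements are well defined, with finite terms and nonzero denominators.

## Appendix B: Identification results for non-matching strategies

### Intention-to-treat effect

Let $S$ indicate selection as a control, and $S_k$ selection in window $k$. With $\delta\in(0,1]$, the sampling conditions are

$$\Pr(S=1\mid L_0,A_0)=\delta, \tag{S1}$$
$$\Pr(S=1\mid L_0,A_0,Y_K)=\delta(1-Y_K), \tag{S2}$$
$$\Pr(S_k=1\mid L_0,A_0,Y_k)=\delta(1-Y_k)\quad\text{for all }k. \tag{S3}$$

In Theorems 2, 3 and 5, $\delta$ may depend on $L_0$.

Put $N=S$ under S1 or S2, and $N=\sum_kS_k$ under S3. Let $I_a=I(A_0=a)$. On $\{A_0=a\}$ put $W=1/\Pr(A_0=a\mid L_0,S=1)$, with $S_0$ in place of $S$ under S3. The stratified and weighted exposure odds ratios are

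$$\mathrm{OR}(L_0)=\frac{\mathbb E[I_1Y_K\mid L_0]\,/\,\mathbb E[I_0Y_K\mid L_0]}{\mathbb E[I_1N\mid L_0]\,/\,\mathbb E[I_0N\mid L_0]},\qquad 
\mathrm{OR}_W=\frac{\mathbb E[I_1WY_K]\,/\,\mathbb E[I_0WY_K]}{\mathbb E[I_1WN]\,/\,\mathbb E[I_0WN]}.$$

**Theorems 1–5 (Unmatched sampling for intention-to-treat effects).** *Assume BCE.*

1. *Under S1, $\mathrm{OR}_W=\Pr(Y_K(1)=1)/\Pr(Y_K(0)=1)$.*
2. *Under S1, $\mathrm{OR}(L_0)=\Pr(Y_K(1)=1\mid L_0)/\Pr(Y_K(0)=1\mid L_0)$.*
3. *Under S2, $\mathrm{OR}(L_0)=\mathrm{Odds}(Y_K(1)=1\mid L_0)/\mathrm{Odds}(Y_K(0)=1\mid L_0)$.*
4. *Under S3, if $\Pr(Y_{k+1}(a)=1\mid Y_k(a)=0)=\theta_a$ for all $a,k$, then $\mathrm{OR}_W=\theta_1/\theta_0$.*
5. *Under S3, if $\Pr(Y_{k+1}(a)=1\mid L_0,Y_k(a)=0)=\theta_a$ for all $a,k$, then $\mathrm{OR}(L_0)=\theta_1/\theta_0$.*

*Proof.* Put $e_a=\Pr(A_0=a\mid L_0)$ and $r_a=\Pr(Y_K(a)=1\mid L_0)$. The sampling condition, consistency and BCE give

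$$\mathbb E[I_aY_K\mid L_0]=e_ar_a,\qquad \mathbb E[I_aN\mid L_0]=\delta e_an_a,$$

where $n_a$ is $1$ under S1, $1-r_a$ under S2, and $\sum_k\Pr(Y_k(a)=0\mid L_0)$ under S3. Under S1 or S3, Bayes' rule gives $I_aW=I_a/e_a$. Hence, in the respective settings,

$$\mathrm{OR}(L_0)=\frac{r_1/n_1}{r_0/n_0},\qquad \mathrm{OR}_W=\frac{\mathbb Er_1/\mathbb En_1}{\mathbb Er_0/\mathbb En_0}.$$

This proves 1–3. Since $Y_K(a)=\sum_k(1-Y_k(a))Y_{k+1}(a)$, the hypothesis of 4 gives $\mathbb Er_a=\theta_a\mathbb En_a$, and that of 5 gives $r_a=\theta_an_a$. ∎

**Remark to Theorem 4.** PG print $S$ for $S_0$ in the weight, and $Y_{k+1}(a)=0$ for $Y_k(a)=0$ in the estimand. The reading above is the one their proof uses.

### Per-protocol effect

Assume that, for some $\delta\in(0,1]$ and all $k$, only people with $Y_k=0$ can have $S_k=1$, and

$$\Pr(S_k=1\mid\bar L_k,\bar A_k,Y_k=0)=\delta\quad\text{when }A_0=\dots=A_{k-1}. \tag{S4}$$

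This is implied by PG's condition of the same name. Their weights are

$$W_k=\prod_{j=0}^k\frac1{\Pr(A_j=a_j\mid\bar L_j,\bar A_{j-1},Y_j=0,S_j=1)}\bigg|_{a_j=A_j}.$$

Censoring at deviation from protocol $\bar a$ gives the weight

$$V_k^a=W_k\,I(Y_k=0,\ A_0=\dots=A_k=a).$$

A product with a vanishing indicator is taken to be zero. The weighted case and control totals for this protocol are

$$C_a=\sum_k\mathbb E[V_k^aY_{k+1}],\qquad D_a=\sum_k\mathbb E[V_k^aS_k].$$

**Theorem 6 (Risk-set sampling for marginal per-protocol effect).** *Assume SCE, S4 and*

$$\Pr(Y_{k+1}(\bar a)=1\mid Y_k(\bar a)=0)=\theta_a\quad\text{for all }a,k. \tag{H4}$$

*Then*

$$\frac{C_1/C_0}{D_1/D_0}=\frac{\theta_1}{\theta_0}.$$

*Proof.* Fix $a$. Write $V_k=V_k^a$, $V_{-1}=1$, $Z_k=1-Y_k(\bar a)$ and $Z=(Z_0,\dots,Z_K)$. Let

$$R_k=\{Y_k=0,\ A_0=\dots=A_{k-1}=a\},\qquad \pi_k=\Pr(A_k=a\mid\bar L_k,R_k).$$

By consistency, $Y_k=0$ may be replaced by $Z_k=1$ in $R_k$. By S4, conditioning additionally on $S_k=1$ leaves $\pi_k$ unchanged. Thus

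$$V_k=Z_kV_{k-1}\,\frac{I(A_k=a)}{\pi_k}.$$

The factor $Z_kV_{k-1}$ vanishes outside $R_k$, and on $R_k$ it is a function of $\bar L_k$. By SCE, the fraction has mean one given $\bar L_k$, $Z$ and $R_k$, because $Z_0=\dots=Z_k=1$ on $R_k$. Therefore

$$\mathbb E[V_k\mid Z]=Z_k\,\mathbb E[V_{k-1}\mid Z]=Z_kZ_{k-1}\cdots Z_0=Z_k. \tag{1}$$

For cases, consistency, (1) and H4 give

$$\mathbb E[V_kY_{k+1}]=\mathbb E[V_k(1-Z_{k+1})]=\mathbb E[Z_k(1-Z_{k+1})]=\theta_a\,\mathbb EZ_k.$$

For controls, $V_k$ is a function of $(\bar L_k,\bar A_k,Y_k)$, so S4 and (1) give

$$\mathbb E[V_kS_k]=\delta\,\mathbb EV_k=\delta\,\mathbb EZ_k.$$

Summing over $k$ yields $C_a/D_a=\theta_a/\delta$ for $a=0,1$. ∎

**Remark to Theorem 6 (the printed display).** Let $G$ be the event that $A_j=A_0$ in every window $j$ with $Y_j=0$. PG's display conditions both the case odds and the control odds on $G$.

For cases this gives exactly $C_1/C_0$, since for an event in window $k$, $G$ means adherence through $k$. For controls it replaces $D_a$ by

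$$D_a^G=\sum_k\mathbb E[V_k^aS_kI(G)],$$

which also requires adherence after selection. PG's proof passes from $G$ to adherence through $k$, and from there on evaluates $D_1/D_0$. The theorem above is thus the one their text describes and their calculation addresses.

The version with $D_a^G$ is false. Take $K=2$, no covariates, and $S_k=1-Y_k$. Let $A_0$ be a fair coin, and let $\Pr(A_1=a\mid A_0=a)=p_a$, with $p_1=3/4$ and $p_0=1/4$. Let the event time be independent of the exposures and unaffected by intervention, with hazard $1/2$ in both windows.

All of PG's assumptions hold, and $\theta_1/\theta_0=1$. Here $G=\{Y_1=1\}\cup\{A_1=A_0\}$, so

$$C_a=\frac34,\qquad D_a^G=\frac{1+p_a}{2}+\frac12,\qquad \frac{C_1/C_0}{D_1^G/D_0^G}=\frac9{11}\neq1.$$

**Remark to Theorem 6 (time-varying hazards).** Identity (1) uses neither H4 nor the constancy of $\delta$ across windows. Without these assumptions, the odds ratio formed from the $k$th summands alone still equals the causal hazard ratio in window $k$.

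## Appendix C: Identification results for exact 1:$M$ matching strategies

As in PG, the variables in this appendix are discrete. Each case receives a possibly random number $M\ge0$ of control exposures $A'_1,\dots,A'_M$, with $\Pr(M>0\mid\text{case})>0$.

In each row of Table 2, the strata $\mathcal C$ partition the cases as the covariate values and, where present, $k$ vary. In the last row, only those who adhered until their event count as cases. PG's sampling conditions M1–M4 say that, in each stratum of the respective row,

$$M\perp\!\!\!\perp A_0\mid\mathcal C,\qquad \Pr(A'_i=a'\mid\mathcal C,A_0,M=m)=\Pr(A_0=a'\mid\mathcal P)\quad(1\le i\le m). \tag{M}$$

Put

$$\rho_a=\frac{\Pr(\mathcal C,A_0=a)}{\Pr(\mathcal P,A_0=a)}.$$

This is the observed stratum-specific risk at exposure $a$ for Theorem 7, the odds for Theorem 8, and the hazard for Theorems 9 and 10. PG's homogeneity conditions H1 and H5–H7 accordingly say that, for one constant $\theta$,

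$$\rho_1=\theta\rho_0\quad\text{in every stratum}. \tag{H}$$

**Theorems 7–10 (Exact matching for intention-to-treat and per-protocol effects).** *Assume M and H for a row of Table 2. For Theorems 7–9, also assume BCE. Then the estimand of that row equals*

$$\frac{\mathbb E\big[\sum_{i=1}^MI(A_0=1,A'_i=0)\mid\text{case},M>0\big]}{\mathbb E\big[\sum_{i=1}^MI(A_0=0,A'_i=1)\mid\text{case},M>0\big]}. \tag{2}$$

*Proof.* Fix a stratum and $1\le i\le m$, and put $q(a)=\Pr(A_0=a\mid\mathcal P)$. By M,

$$\Pr(\mathcal C,M=m,A_0=a,A'_i=a')=\Pr(M=m\mid\mathcal C)\Pr(\mathcal P)\,\rho_a\,q(a)q(a').$$

By H, the value at $(a,a')=(1,0)$ is $\theta$ times the value at $(0,1)$. Summing over $i$, $m$ and strata shows that (2) equals $\theta$.

For Theorems 8 and 9, consistency and BCE turn $\rho_a$ into the last entry of the row. For Theorem 10, consistency alone does so. For Theorem 7, consistency and BCE turn H into $\Pr(Y_K(1)=1\mid L_0)=\theta\Pr(Y_K(0)=1\mid L_0)$, and averaging over $L_0$ completes the proof. ∎

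## Appendix D: Parametric identification by conditional logistic regression

As in PG, all variables here have finite support. Write $L_0=(L_0^*,L_0')$, where matching is on $L_0^*$ only. A case has record $B_0=(A_0,L'_0)$, and its controls have records $B_i=(A'_i,L'_i)$.

The sampling condition M2\* has three parts:

- $\Pr(M>0\mid Y_K=1)>0$.
- $M\perp\!\!\!\perp(A_0,L_0)\mid L_0^*,Y_K=1$.
- Given $L_0^*=l$, $Y_K=1$ and $M=m>0$, the records $B_0,\dots,B_m$ are independent, and each control record has distribution $q_l(b)=\Pr(B_0=b\mid L_0^*=l,Y_K=0)$.

Independence of a random number of records is understood conditionally on that number, as in PG's proof.

For a known $\mathbb R^d$-valued function $f$, put $X_i=f(B_i,L_0^*)-f(B_0,L_0^*)$, so that $X_0=0$. Write $\Pr_*$ and $\mathbb E_*$ for probability and expectation given $Y_K=1$ and $M>0$.

**Theorem 11 (Conditional logistic regression for conditional intention-to-treat effect).** *Assume BCE, M2\* and the model*

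$$\operatorname{logit}\Pr(Y_K(a)=1\mid L_0)=\alpha+\beta\cdot f\big((a,L'_0),L_0^*\big).$$

*Assume also linear independence: for every $v\ne0$, $\Pr_*(v\cdot X_i\ne0\text{ for some }i\le M)>0$. Then $\beta$ is the unique maximiser of*

$$\ell(\gamma)=-\mathbb E_*\log\Big(1+\sum_{i=1}^Me^{\gamma\cdot X_i}\Big).$$

*Proof.* For $i=0,\dots,M$, put

$$w_i=\frac{e^{\beta\cdot X_i}}{\sum_{j=0}^Me^{\beta\cdot X_j}}.$$

Condition on $L_0^*=l$, $Y_K=1$ and $M=m$, and write $f_j=f(b_j,l)$. By M2\*, consistency, BCE and Bayes' rule, $B_0$ has distribution $c\,q_l(b_0)e^{\beta\cdot f_0}$ for a constant $c$. Hence

$$\mathbb E_*[w_iX_i\mid L_0^*=l,M=m]=c\sum_{b_0,\dots,b_m}\frac{\prod_{j=0}^mq_l(b_j)}{\sum_{j=0}^me^{\beta\cdot f_j}}\;e^{\beta\cdot(f_0+f_i)}\,(f_i-f_0)=0,$$

because interchanging $b_0$ and $b_i$ reverses the sign of the summand. For $v\neq0$, Jensen's inequality now gives

$$\ell(\beta)-\ell(\beta+v)=\mathbb E_*\log\sum_{i=0}^Mw_ie^{v\cdot X_i}\;>\;v\cdot\mathbb E_*\sum_{i=0}^Mw_iX_i=0.$$

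The inequality is strict because every $w_i$ is positive and, with positive probability, some $v\cdot X_i$ differs from $v\cdot X_0=0$. ∎

**Remark to Theorem 11.** PG's printed objective contains both a minus sign and a reciprocal inside the logarithm, so it equals $-\ell$. The proof shows that it is uniquely minimised at $\beta$. The function to be maximised is $\ell$, the expected conditional log-likelihood.
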